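\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[title]{appendix}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lV}{\widehat{\lambda}_{\mathbb{V}}}
\newcommand{\lC}{\widehat{\lambda}_{\kappa}}
\newcommand{\mh}{\widehat{m}}

\begin{document}

\title{\bf Estimating Real Log Canonical Thresholds and Their Multiplicities at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The real log canonical threshold $\lambda$ and its multiplicity $m$ govern the marginal likelihood of a singular model. The known error bounds for general estimators of $\lambda$ decay only logarithmically in the sample size $n$. We construct an estimator of both quantities from finitely many cumulants of the log likelihood at a single inverse temperature. Under the usual assumptions of singular learning theory, it finds $m$ with probability tending to one and estimates $\lambda$ at the rate $n^{-\delta/(2\delta+1)}(\log n)^{m-1}$, where $\delta>0$ measures the gap after the first pole of the zeta function. We prove that this rate, including the logarithmic factor, is minimax optimal, and we determine the minimax rate when the variance assumption is weakened or dropped. The estimator is asymptotically normal with an estimable variance. Finally, we use it to reproduce the singular Bayesian information criterion up to $o_p(1)$.
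\end{abstract}

\section{Introduction}

Suppose that $X^n=(X_1,\dots,X_n)$ are independent observations from a density $q$. A model $M$ consists of densities $p(x|\theta)$, indexed by $\theta\in\Omega\subset\R^d$, and a prior density $\varphi$. Write $p(X^n|\theta)=\prod_ip(X_i|\theta)$, and let $\theta_0$ minimize the Kullback--Leibler divergence from $q$. Even if the Fisher information is degenerate, the marginal likelihood $L(M):=\int p(X^n|\theta)\varphi(\theta)d\theta$ satisfies
\[
\log L(M)=\log p(X^n|\theta_0)-\lambda\log n+(m-1)\log\log n+O_p(1)
\]
under the conditions of \citet{W09,W13}. The number $\lambda$ is the real log canonical threshold and $m$ is its multiplicity.

The singular Bayesian information criterion (sBIC) of \citet{DP17} takes $(\lambda,m)$ as input. This pair has been calculated for particular families, and exact algorithms have been developed for two-dimensional models \citep{STT26}. For other models one usually estimates it from tempered posteriors.

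\citet{W13} estimated $\lambda$ from the posterior mean of the log likelihood at two temperatures, and \citet{Lau25} developed a local estimator based on this mean. The work closest to ours is \citet{I19}, who used the posterior variance at one temperature, obtained the error $O_p\{(\log n)^{-1/2}\}$ with a normal limit, and left the estimation of $m$ as an open problem. The same error bound is given for Watanabe's estimator and for that of \citet{TS25}.

\citet{TNO22} studied the variance as a specific heat, with an error bound containing the term $1/\log(nt)$ at inverse temperature $t$. \citet{C26} removed its mini-batch noise and noted its logarithmically slow convergence when $m=2$. \citet{FMY26} introduced a curvature correction that uses several temperatures. To our knowledge, neither a polynomial rate for general singular models nor a minimax lower bound has been established.

In this paper, we determine the minimax rate for estimating $\lambda$. The main results are Proposition~\ref{p:main} with Corollary~\ref{c:rate} (the upper bound) and Proposition~\ref{p:lower} (the lower bound). Under the usual assumptions the rate is
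\[
n^{-\delta/(2\delta+1)}(\log n)^{m-1},
\]
where $\delta>0$ is the second-order exponent defined in Section~\ref{s:class}. Our estimator uses one temperature, identifies $m$, and needs neither $\theta_0$ nor a maximum likelihood estimate. Its rate remains polynomial without the assumption of relatively finite variance.

Section~\ref{s:class} sets up the notation and the class of models. Section~\ref{s:est} constructs the estimator and proves its optimality. Section~\ref{s:sbic} applies it to sBIC, Section~\ref{s:ex} works out an example, and Section~\ref{s:dis} discusses the scope of the results.

\section{Thermodynamic integration and a class of models}
\label{s:class}

For $t>0$, let $\E^t_\theta$, $\mathbb{V}^t_\theta$ and $\mathrm{Cov}^t_\theta$ refer to the distribution proportional to $p(X^n|\theta)^t\varphi(\theta)$. Put
\[
F(t):=\log\int p(X^n|\theta)^t\varphi(\theta)d\theta,\qquad \kappa_j:=t^jF^{(j)}(t),\qquad v_j:=\Bigl(t\frac{d}{dt}\Bigr)^j\kappa_2 .
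\]
Then $\kappa_j$ is the $j$th cumulant of $t\log p(X^n|\theta)$ under $\E_\theta^t$. Since $t\,d\kappa_j/dt=j\kappa_j+\kappa_{j+1}$, we have
\[
v_0=\kappa_2,\qquad v_1=2\kappa_2+\kappa_3,\qquad v_2=4\kappa_2+5\kappa_3+\kappa_4 .
\]
In general $(v_0,\dots,v_j)$ and $(\kappa_2,\dots,\kappa_{j+2})$ determine each other linearly. Thus all the $v_j$ are available from one tempered posterior.

Let $f(x,\theta):=\log\{p(x|\theta_0)/p(x|\theta)\}$, $K(\theta):=\E f(X,\theta)\ge0$ and $K_n(\theta):=n^{-1}\sum_if(X_i,\theta)$. Define
\[
V(y):=\int_{K\le y}\varphi\,d\theta,\qquad Z(z):=\int e^{-zK}\varphi\,d\theta,\qquad Z_n(z):=\int e^{-zK_n}\varphi\,d\theta,
\]
so that $F(t)=t\log p(X^n|\theta_0)+\log Z_n(nt)$.

The standard assumptions (a)--(d) are listed in the Appendix. Assumptions (a)--(c) concern analyticity, and (d) is the relatively finite variance condition. To state uniform results, we need constants that quantify them.

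Fix an integer $m\ge1$ and numbers $\delta>0$, $\beta\in[0,1/2]$ and $B\ge1$, and write $r:=m-1$. Let $\cC=\cC(m,\delta,\beta,B)$ be the class of triples $(p,\varphi,q)$, of any dimension, that satisfy (a)--(c) and the following two conditions.
\begin{itemize}
\item[(C1)] There are $\lambda\in(0,B]$ and a polynomial $Q$ of degree $r$, with coefficients in $[-B,B]$ and leading coefficient at least $1/B$, such that
\[
\bigl|V(y)-y^\lambda Q(\log\tfrac1y)\bigr|\le By^{\lambda+\delta}(1+\log\tfrac1y)^{r},\qquad 0<y\le1 .
\]
\item[(C2)] For each $n$ there is a random variable $\Xi_n\ge0$ with $\E\Xi_n^2\le B^2$ such that, almost surely, $|K_n-K|\le n^{-1/2}\Xi_nK^\beta$ for $\varphi$-almost all $\theta$. Here $K^0=1$.
\end{itemize}
Under (C1), integration by parts shows that the only singularity of the zeta function $\zeta(z):=\int K^z\varphi\,d\theta=\int y^zdV(y)$ in $\mathrm{Re}\,z>-\lambda-\delta$ is a pole of order $m$ at $-\lambda$. Hence $\lambda$ and $m$ are the real log canonical threshold and its multiplicity. For $m=1$, (C1) has the form of the second-order condition that \citet{HW84} used for tail indices.

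The two conditions exclude none of the usual models.

\begin{prop}\label{p:class}
A triple satisfying (a)--(c) belongs to $\cC(m,\delta,0,B)$ for some $m$, $\delta$ and $B$. If it also satisfies (d), it belongs to $\cC(m,\delta,1/2,B)$ for some $m$, $\delta$ and $B$.
\end{prop}

This is essentially contained in \citet{W09}, and we give a proof in the Appendix. Below, unless stated otherwise, the constants $C$ and those in $O(\cdot)$ depend only on $(m,\delta,\beta,B)$.

\section{Estimator of the real log canonical threshold and its multiplicity}
\label{s:est}

Throughout this section we write
\[
s:=nt,\qquad \ell:=\log s,\qquad \tau:=\Xi_ns^{1-\beta}n^{-1/2},\qquad \epsilon:=s^{-\delta}+\tau .
\]
For $\beta=1/2$ we have $\tau=\Xi_n\sqrt t$.

\subsection{Estimator $\lV$}

The estimator of \citet{I19} is $\lV:=t^2\mathbb{V}^t_\theta\{\log p(X^n|\theta)\}=v_0$, with $t$ proportional to $1/\log n$. Its expansion was derived there by differentiating an asymptotic formula in $t$. We shall need several derivatives with controlled remainders, and we obtain them by letting $t$ be complex. Define
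\[
P(x):=\int_0^\infty e^{-u}u^\lambda Q(x-\log u)\,du .
\]
This polynomial has degree $r$ and coefficients $O(1)$. Its leading coefficient is at least $\Gamma(\lambda+1)/B\ge1/(2B)$.

\begin{prop}\label{p:exp}
For a triple in $\cC$, if $\epsilon\le1/C$, there is a holomorphic function $g$ on $|w|\le1$ such that
\begin{equation}\label{e:Zn}
Z_n(se^w)=(se^w)^{-\lambda}P(\ell+w)e^{g(w)},\qquad |g(w)|\le C\epsilon .
\end{equation}
Consequently, for $0\le j\le m$,
\begin{equation}\label{e:vP}
v_j=\lambda1_{\{j=0\}}+(\log P)^{(j+2)}(\ell)-(\log P)^{(j+1)}(\ell)+\Delta_j,
\end{equation}
where $\Delta_j:=g^{(j+2)}(0)-g^{(j+1)}(0)=O(\epsilon)$.
\end{prop}

\begin{proof}
The hypothesis forces $s$ to be large. Let $z=se^w$, so that $\mathrm{Re}\,z\ge s/6$ and $|z|\le3s$. We have
\[
Z(z)=z\int_0^\infty e^{-zy}V(y)dy,\qquad z^{-\lambda}P(\log z)=z\int_0^\infty e^{-zy}y^\lambda Q(\log\tfrac1y)dy .
\]
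The second identity holds for $z>0$ by substitution and for $\mathrm{Re}\,z>0$ by analytic continuation. Since $V\le1$, the left side of the inequality in (C1) is at most $Cy^{\lambda+\delta}(1+|\log y|)^r$ for all $y>0$. The two expressions therefore differ by $O(s^{-\lambda-\delta}\ell^r)$. As $|P(\ell+w)|\asymp\ell^r$, we get
\begin{equation}\label{e:Z}
Z(z)=z^{-\lambda}P(\ell+w)\{1+O(s^{-\delta})\},\qquad |Z(z)|\asymp Z(s/12)\asymp s^{-\lambda}\ell^r .
\end{equation}

By (C2), $|z(K_n-K)|\le3\tau(sK)^\beta\le3\tau(1+sK)$. If $3\tau\le1/24$, Taylor's formula gives
\begin{equation}\label{e:taylor}
\begin{split}
|e^{-zK_n}-e^{-zK}|&\le C\tau e^{-sK/12},\\
|e^{-zK_n}-e^{-zK}\{1-z(K_n-K)\}|&\le C\tau^2e^{-sK/12}.
\end{split}
\end{equation}
Integrating the first bound shows that $Z_n(z)=Z(z)\{1+O(\tau)\}$. Together with (\ref{e:Z}), this proves (\ref{e:Zn}).

Finally, $t^2\partial_t^2=(t\partial_t)^2-t\partial_t$ annihilates the linear term of $F$. Hence $v_j$ is the value of $(\partial_w^{j+2}-\partial_w^{j+1})\log Z_n(se^w)$ at $w=0$, and Cauchy's estimate bounds $\Delta_j$.
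\end{proof}

In particular,
\[
\lV=\lambda-\frac{m-1}{\log(nt)}+O(\ell^{-2}+\epsilon).
\]
Decreasing $t$ reduces the random error of $\lV$, but a logarithmic bias remains whenever $m\ge2$. Subtracting the displayed term would still leave a logarithmic bias, which depends on the lower coefficients of $P$. We therefore estimate the whole polynomial.

\subsection{Estimator $(\lC,\mh)$}

For $a=(a_1,\dots,a_r)\in\R^r$, define the polynomials
\[
b_k(a):=\frac{d^k}{dx^k}\log(1+a_1x+\dots+a_rx^r)\Big|_{x=0},\qquad H_j(a):=\frac{b_{j+2}(a)}{\ell}-b_{j+1}(a).
\]
They vanish when $r=0$. Define $a^0$ and $a^*$ by
\[
(1+x)^r=1+\sum_{i=1}^ra^0_ix^i,\qquad \frac{P(\ell+\ell x)}{P(\ell)}=1+\sum_{i=1}^ra^*_ix^i .
\]
Then $a^*=a^0+O(1/\ell)$, and (\ref{e:vP}) becomes
\begin{equation}\label{e:vH}
v_j=\lambda1_{\{j=0\}}+\ell^{-j-1}H_j(a^*)+\Delta_j .
\end{equation}
This suggests the following estimator.
\begin{enumerate}
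\item Let $\widehat r$ be the non-negative integer nearest to $\ell^2(2\kappa_2+\kappa_3)$, and put $\mh:=\widehat r+1$.
\item With $\widehat r$ in place of $r$, let $\widehat a$ be the real solution of
\begin{equation}\label{e:sys}
H_j(a)=\ell^{j+1}v_j,\qquad j=1,\dots,\widehat r,
\end{equation}
that is nearest to $a^0$. If there is no solution, put $\widehat a:=a^0$.
\item Put $\lC:=v_0-H_0(\widehat a)/\ell$.
\end{enumerate}
Ties are broken lexicographically. The estimator uses the cumulants of orders $2$ to $\max(3,\mh+1)$, and it reduces to the variance formula $v_0$ when $\mh=1$.

\begin{prop}\label{p:main}
For a triple in $\cC$, if $s\ge C$ and $\epsilon\le\ell^{-m-2}$, then $\mh=m$ and
\begin{equation}\label{e:main}
\lC-\lambda=\ell^{m-1}\Bigl\{\frac{\Delta_{m-1}}{m!}+O\Bigl(\frac{\epsilon}{\ell}\Bigr)\Bigr\}=O(\epsilon\,\ell^{m-1}).
\end{equation}
\end{prop}

\begin{proof}
By (\ref{e:vH}), $\ell^2v_1=-b_2(a^0)+O(1/\ell)=r+O(1/\ell)$, so $\mh=m$. If $m=1$, then $\lC-\lambda=\Delta_0$. Assume from now on that $m\ge2$.

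Let $J$ be the Jacobian matrix of $-(b_2,\dots,b_m)$ at $a^0$. For $h\in\R^r$, put $h(x)=\sum_{i=1}^rh_ix^i$. Then
\[
(Jh)_j=-\frac{d^{j+1}}{dx^{j+1}}\frac{h(x)}{(1+x)^r}\Big|_{x=0},\qquad j=1,\dots,r .
\]
Suppose that $Jh=(0,\dots,0,\alpha)$. Then $h(x)(1+x)^{-r}=h_1x-\alpha x^m/m!+O(x^{m+1})$. Multiplying by $(1+x)^r$ and comparing terms up to degree $m$ gives
\[
h(x)=h_1x(1+x)^r-\alpha x^m/m! .
\]
The left side has no term in $x^m$, so
\begin{equation}\label{e:J}
h_1=\alpha/m! .
\end{equation}
For $\alpha=0$ we obtain $h=0$. Hence $J$ is invertible.

Define $\Phi(a):=a-J^{-1}\bigl(H_j(a)-\ell^{j+1}v_j\bigr)_{j=1}^r$. For large $\ell$, this map has Lipschitz constant at most $1/2$ on a closed ball about $a^0$ whose radius depends only on $m$. By (\ref{e:vH}), $\Phi(a^0)-a^0=O(1/\ell)$. So $\Phi$ has exactly one fixed point in the ball. This point is $\widehat a$, and $\widehat a=a^0+O(1/\ell)$.

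Let $h=\widehat a-a^*$. We have $|h|\le2|\Phi(a^*)-a^*|=O(\ell^m\epsilon)$. On the segment from $a^*$ to $\widehat a$, the Jacobian of $(H_1,\dots,H_r)$ is $J+O(1/\ell)$. Therefore
\[
Jh=(\ell^{j+1}\Delta_j)_{j=1}^r+O(|h|/\ell)=(0,\dots,0,\ell^m\Delta_r)+O(\ell^{m-1}\epsilon).
\]
By (\ref{e:J}), $h_1=\ell^m\Delta_r/m!+O(\ell^{m-1}\epsilon)$. Since $H_0(a)=-a_1+b_2(a)/\ell$,
\[
\lC-\lambda=\Delta_0+\frac{H_0(a^*)-H_0(\widehat a)}{\ell}=\frac{h_1}{\ell}+O(\ell^{m-2}\epsilon),
\]
which is (\ref{e:main}).
\end{proof}

The proof shows that $\widehat a$ can be computed by iterating $\Phi$ from $a^0$. It uses only (\ref{e:vH}), so numerical errors in the $v_j$ are simply added to $\epsilon$. For instance, (\ref{e:Zn}) gives $\E^t_\theta e^{\pm sK_n/2}\le C$. Sample cumulants from $N$ independent posterior draws therefore add $O_p(N^{-1/2})$.

Taking $\beta=0$ and $s=n^{1/4}$ in Propositions~\ref{p:class} and~\ref{p:main} gives a rule that needs no tuning.

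\begin{cor}\label{c:univ}
Assume only (a)--(c), and let $t=n^{-3/4}$. Then $\PP(\mh=m)\to1$ and $\lC=\lambda+O_p(n^{-c})$ for some $c>0$.
\end{cor}

Next we find the limit distribution. The following statistic is of infinitesimal jackknife type \citep{GB23}:
\[
\widehat\sigma^2:=t^3\sum_{i=1}^n\Bigl[\mathrm{Cov}^t_\theta\{\log p(X_i|\theta),\log p(X^n|\theta)\}\Bigr]^2 .
\]

\begin{prop}\label{p:clt}
Fix a triple in $\cC(m,\delta,1/2,B)$ that satisfies (d), and let $t=n^{-\alpha}$ with $0<\alpha<2\delta/(2\delta+1)$. There is $\sigma^2\ge0$ such that
\[
\frac{2^{\mh}\,\mh!}{\sqrt t\,\ell^{\mh-1}}\,(\lC-\lambda)\xrightarrow{d}N(0,\sigma^2),\qquad \widehat\sigma^2\xrightarrow{p}\sigma^2 .
\]
\end{prop}

\begin{proof}
Here constants may depend on the triple. Write $\Gn\psi:=n^{-1/2}\sum_i\{\psi(X_i)-\E\psi(X)\}$. For $z=se^w$, define the non-random element
\[
\psi_z:=\frac{\sqrt z}{Z(z)}\int f(\cdot,\theta)e^{-zK}\varphi\,d\theta\in L^2(q).
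\]
By (d) and (\ref{e:Z}), it is bounded uniformly in $|w|\le1$ and large $s$.

Let $V_A(y)=\int_{K\le y}A\varphi\,d\theta$ with $A=f/\sqrt K$. The expansion (\ref{e:VA}) in the Appendix gives
\[
\int fe^{-sK}\varphi\,d\theta=-\int_0^\infty(\sqrt y\,e^{-sy})'\,V_A(y)dy=s^{-\lambda-1/2}\{P_A(\ell)+o(1)\}
\]
for a polynomial $P_A$ with coefficients in $L^2(q)$. Thus $\psi_s=P_A(\ell)/P(\ell)+o(1)$. This ratio is bounded, so it has a limit $\psi$. Since $\E\psi_s(X)=O(s^{-1/2})$, we have $\E\psi(X)=0$. By Vitali's theorem, $\psi_{se^w}\to\psi$ in $L^2(q)$ uniformly for $|w|\le1/2$.

The choice of $t$ gives $s^{-\delta}=o(\sqrt t)$ and $\tau=O_p(\sqrt t)$. By (\ref{e:Z}) and (\ref{e:taylor}),
\[
g(w)=-\sqrt t\,e^{w/2}\,\Gn\psi_{se^w}+O(\tau^2+s^{-\delta}).
\]
We apply Cauchy's formula on $|w|=1/2$ and use $\E|\Gn(\psi_z-\psi)|\le\|\psi_z-\psi\|_{L^2(q)}$. This yields
\[
\Delta_{m-1}=2^{-m-1}\sqrt t\,\{\Gn\psi+o_p(1)\}.
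\]
The first claim follows from (\ref{e:main}) and the central limit theorem, with $\sigma^2=\E\psi(X)^2/4$.

For the second claim, put $\widehat\psi(w):=\sqrt s\int fe^{-zK_n}\varphi\,d\theta/Z_n(z)$. Differentiation shows that $\widehat\sigma^2=n^{-1}\sum_i\{\widehat\psi'(0)(X_i)\}^2$. By (\ref{e:taylor}), pointwise in $x$,
\[
|\widehat\psi(w)-e^{-w/2}\psi_z|\le C\tau\overline\psi,\qquad \overline\psi:=\frac{\sqrt s}{Z(s)}\int|f|e^{-sK/12}\varphi\,d\theta .
\]
The function $\overline\psi$ is non-random and bounded in $L^2(q)$. By Cauchy's estimate, $\widehat\psi'(0)+\psi/2$ is the sum of $O(\tau\overline\psi)$ and a non-random function of norm $o(1)$. Markov's inequality and the law of large numbers complete the proof.
\end{proof}

When $\sigma^2>0$, Proposition~\ref{p:clt} provides a confidence interval from one data set and one posterior. For $m=1$, the limit has the form given in Proposition~2 of \citet{I19}.

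\subsection{Optimal choice of the inverse temperature}

The two terms of $\epsilon$ are balanced at $s=s_n$, which leads to the rate $\rho_n$:
\[
s_n:=n^{1/(2\delta+2-2\beta)},\qquad \rho_n:=n^{-\delta/(2\delta+2-2\beta)}(\log n)^{m-1}.
\]
For $\beta=1/2$, this means $t=n^{-2\delta/(2\delta+1)}$ and $\rho_n=n^{-\delta/(2\delta+1)}(\log n)^{m-1}$.

\begin{cor}\label{c:rate}
Let $t=s_n/n$. For all large $n$,
\[
\sup_{\cC}\PP(\mh\ne m)\le Cs_n^{-2\delta}(\log n)^{2m+4},\qquad \sup_{\cC}\E\min\{1,|\lC-\lambda|\}\le C\rho_n .
\]
\end{cor}

\begin{proof}
Here $\epsilon=(1+\Xi_n)s_n^{-\delta}$. By Chebyshev's inequality, the hypothesis of Proposition~\ref{p:main} fails with probability at most $(1+B)^2s_n^{-2\delta}\ell^{2m+4}=o(\rho_n)$. When it holds, $\mh=m$ and $|\lC-\lambda|\le C(1+\Xi_n)\rho_n$.
\end{proof}

If $\delta$ is unknown, the method of \citet{L91} selects the temperature among $O(\log n)$ candidates. Write $\lC(s)$ for the estimator at $t=s/n$, and let $\widetilde m$ be $\mh$ at $s=n^{1/4}$. Let $\mathcal S$ be the set of $s\in\{2,4,8,\dots\}$ with $s^{1-\beta}n^{-1/2}\le e^{-\sqrt{\log n}}$. Take any sequence $T_n\to\infty$ with $T_n\le\log n$, and put
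\[
D(s):=T_ns^{1-\beta}n^{-1/2}(\log n)^{\widetilde m-1}.
\]
Let $\widehat s$ be the smallest $s\in\mathcal S$ such that $|\lC(s)-\lC(s')|\le D(s')$ for all $s'\ge s$ in $\mathcal S$. This rule does not use $m$, $\delta$ or $B$.

\begin{cor}
For all $m$, $\delta$ and $B$, we have $\sup_{\cC}\PP\{|\lC(\widehat s)-\lambda|>3T_n\rho_n\}\to0$.
\end{cor}

\begin{proof}
The event $\Xi_n\le\sqrt{T_n}$ has probability at least $1-B^2/T_n$. On this event and for large $n$, Proposition~\ref{p:main} gives $\widetilde m=m$, and $|\lC(s)-\lambda|\le D(s)/2$ for every $s\ge s_n$ in $\mathcal S$. So the element $s^*$ of $\mathcal S\cap[s_n,2s_n)$ passes the test, and $\widehat s\le s^*$. Hence $|\lC(\widehat s)-\lambda|\le3D(s^*)/2\le3T_n\rho_n$.
\end{proof}

\subsection{Minimax lower bound}

We now show that no method improves on $\rho_n$. The method may use the data in any way, and it may know the model and the prior completely.

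\begin{prop}\label{p:lower}
There are $B_0$ and $c>0$, depending only on $(m,\delta,\beta)$, with the following property. For every large $n$, there are a model $p$, a prior $\varphi$ and densities $q_0,q_1$ such that both triples $(p,\varphi,q_i)$ belong to $\cC(m,\delta,\beta,B_0)$ and their thresholds $\lambda_i$ satisfy
\[
\max_{i=0,1}\PP_{q_i}\{|\widetilde\lambda(X^n)-\lambda_i|\ge c\rho_n\}\ge1/7
\]
for every estimator $\widetilde\lambda$. If $\beta=1/2$, both $q_i$ lie in the model and (d) holds.
\end{prop}

The idea of changing an exponent below a cutoff comes from \citet{HW84}. Here, however, the data are not drawn from $V$. Both volume functions must arise from a single model and prior, seen from two nearby true distributions. We achieve this by a coupling.

\begin{proof}
Constants in this proof depend only on $(m,\delta,\beta)$. Put
\[
\eta:=n^{-1/2},\qquad \omega:=\eta^{1/(2-2\beta)},\qquad u_*:=s_n^{-1/2},\qquad x_*:=\log(1/u_*).
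\]
Then $u_*^{2\delta+2-2\beta}=\omega^{2-2\beta}=\eta$ and $\omega/u_*\to0$. Let $c_0\le1$ be a small constant, and choose a rational $\gamma$ with $c_0/2\le\gamma/(u_*^{2\delta}x_*^r)\le c_0$. Thus $\gamma\asymp\rho_n$.

\smallskip\noindent{\it Step 1: two distribution functions.}
Let $Q_0(x):=(1+x/m)^r$, and let $Q_1$ be the Taylor polynomial of degree $r$ of $e^{\gamma x}Q_0(x)$ at $x_*$. For $u=e^{-x}\in(0,1]$, define the continuous functions
\[
W_0(u):=u^4Q_0(x),\qquad W_1(u):=\begin{cases}u^{4+\gamma}Q_1(x),&u\le u_*,\\ W_0(u),&u\ge u_*,\end{cases}
\]
and put $W_i(0)=0$. The $m$th derivative of $e^{\gamma x}Q_0(x)$ is $e^{\gamma x}\sum_{k=1}^m\binom mk\gamma^kQ_0^{(m-k)}(x)$. It is $O(\gamma)$ on $[0,\log n]$, because $Q_0^{(m-k)}$ has degree $k-1$ and $\gamma\log n\to0$. Hence
\begin{equation}\label{e:Q1}
|e^{-\gamma x}Q_1(x)-Q_0(x)|\le C\gamma|x-x_*|^m,\qquad 0\le x\le\log n .
\end{equation}
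In particular, $Q_1\to Q_0$ uniformly on $[0,1]$, and so coefficientwise.

For $u\ge u_*$, we have $u_*^{2\delta}=u^{2\delta}e^{-2\delta(x_*-x)}$, $x_*\le(1+x)(1+x_*-x)$ and $u^{-\gamma}\le2$. Therefore (\ref{e:Q1}) gives
\begin{equation}\label{e:W1}
|W_1(u)-u^{4+\gamma}Q_1(x)|\le Cu^{4+\gamma+2\delta}(1+x)^r,\qquad 0<u\le1 .
\end{equation}
For $\omega/2\le u\le u_*$, we have $Q_0(x)\ge(x_*/m)^r$ and $(x-x_*)^m\le C(u_*/u)^{2-2\beta}$. So (\ref{e:Q1}) bounds $|W_1/W_0-1|$ by $Cc_0(\omega/u)^{2-2\beta}$. We fix $c_0$ so small that
\begin{equation}\label{e:ratio}
\Bigl|\frac{W_1(u)}{W_0(u)}-1\Bigr|\le\chi(u):=\frac1{12}\Bigl(\frac\omega u\Bigr)^{2-2\beta}\le\frac13,\qquad \omega/2\le u\le1 .
\end{equation}

On $(0,u_*)$, the derivatives $w_i=W_i'$ are
\[
w_0(u)=u^3(4Q_0-Q_0')(x),\qquad w_1(u)=u^{3+\gamma}\{(4+\gamma)Q_1-Q_1'\}(x).
\]
All coefficients of the first polynomial are positive, and those of the second converge to them. So $w_1/w_0=u^\gamma\{1+o(1)\}$ uniformly on $(0,u_*)$, and both $W_i$ are distribution functions. Since $0\le Q_0'\le Q_0$ for $x\ge0$,
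\begin{equation}\label{e:growth}
3\le uw_0(u)/W_0(u)\le4,\qquad\text{and so } W_0(u)/u^3\text{ is non-decreasing.}
\end{equation}

\smallskip\noindent{\it Step 2: a coupling.}
We construct a law $\nu_0+\nu_1+\nu_2$ for a pair $(R_0,R_1)$, with marginals $W_0$ and $W_1$, under which
\begin{equation}\label{e:couple}
|R_0-R_1|\le\omega\le R_0+R_1,\qquad |R_0^2-R_1^2|\le8\eta\max\{\omega,\min(R_0,R_1)\}^{2\beta}.
\end{equation}
For $i=0,1$, let $\nu_i$ give $R_i$ the density $w_i$ on $(0,\omega/2]$, with $R_{1-i}=R_i+\omega$. Here (\ref{e:couple}) holds because $\omega^2=\eta\omega^{2\beta}$.

What remains of the $i$th marginal has the cumulative function
\[
\widetilde W_i(u):=W_i(u)-W_i(\omega/2)-W_{1-i}\bigl(\min\{(u-\omega)_+,\omega/2\}\bigr),\qquad \omega/2\le u\le1 .
\]
For $u\le\omega/2$, (\ref{e:growth}) gives $w_0(u+\omega)\ge(27/4)w_0(u)$. As $\omega^\gamma\to1$, it follows that $w_i(u+\omega)>w_{1-i}(u)$. So both $\widetilde W_i$ increase strictly from $0$ to the same value. Let $\nu_2$ be the measure with these marginals on the curve $\widetilde W_0(R_0)=\widetilde W_1(R_1)$.

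On this curve, $R_0+R_1\ge\omega$. Let $\{i,j\}=\{0,1\}$ with $R_i\le R_j$. If $R_i\ge3\omega/2$, then $W_j(R_j)=W_i(R_i)$. With $\chi=\chi(R_i)$, (\ref{e:ratio}) and (\ref{e:growth}) give
\[
(R_j/R_i)^3\le W_0(R_j)/W_0(R_i)\le(1+\chi)/(1-\chi)\le(1+\chi)^3 .
\]
Hence $R_j-R_i\le\chi R_i\le\omega$ and $R_j^2-R_i^2\le3\chi R_i^2=\eta R_i^{2\beta}/4$.

If $R_i<3\omega/2$, we use $W_j(R_j)\le W_i(R_i)+W_j(\omega/2)$. By (\ref{e:ratio}), $W_0(R_j)\le4W_0(R_i)$, so $R_j\le4^{1/3}R_i\le5R_i/3$. Hence $R_j-R_i\le\omega$ and $R_j^2\le8\omega^2$. This proves (\ref{e:couple}).

We now replace $\nu_2$ by finitely many equal atoms at equally spaced quantiles of its curve, keeping its total mass. With enough atoms, the marginal distribution functions change by at most $(\omega/2)^{5+2\delta}$, and they do not change below $\omega/2$. By (\ref{e:W1}), the distribution function of $R_i^2$ then satisfies (C1) with a fixed constant $B_0$, with $Q(x)=Q_i(x/2)$, and with
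\[
\lambda_0=2,\qquad \lambda_1=2+\gamma/2 .
\]

\smallskip\noindent{\it Step 3: the parameter space and the prior.}
Write $2\lambda_i=h/k$ with positive integers $h$ and $k$. On $(0,\omega/2]$, the density $w_i$ is a positive combination of the functions $u^{h/k-1}\log^j\{\omega/(2u)\}$, $0\le j\le r$. The $j$th of these is the image of a multiple of the density $(\theta_1\cdots\theta_{j+1})^{h-1}$ on $[0,1]^m$ under the map
\[
R_i=(\omega/2)(\theta_1\cdots\theta_{j+1})^k .
\]
Indeed, $\log\{\omega/(2R_i)\}$ is then a sum of $j+1$ independent exponential variables of rate $h/k$. Each atom is represented by a further cube, on which $R_0$, $R_1$ and the density are constant.

Translate these cubes along the first axis so that they are disjoint, and let $\Omega$ be their union. Then (a) and (b) hold, $R_0$ and $R_1$ are polynomials on each cube, and their joint prior law is that of Step~2.

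\smallskip\noindent{\it Step 4: the model.}
On $\R^2$, let $q_i:=N(\xi_i,I/2)$ with $\xi_0=(-\eta/2,0)$ and $\xi_1=(\eta/2,0)$. Let $p(\cdot|\theta):=N(\mu(\theta),I/2)$, where
\[
\mu_1:=\frac{R_0^2-R_1^2}{2\eta},\qquad \mu_2:=\{G+R_0^2-(\mu_1+\eta/2)^2\}^{1/2},\qquad G:=\begin{cases}0,&\beta=1/2,\\26,&\beta<1/2.\end{cases}
\]
If $\beta=1/2$, then $\omega=\eta$. The radicand is non-negative by the triangle inequalities in (\ref{e:couple}), and it vanishes identically on the cubes of $\nu_0$ and $\nu_1$. If $\beta<1/2$, then $|\mu_1|\le4$ by (\ref{e:couple}), and the radicand is at least $1$. In both cases $\mu$ is analytic on each cube, and
\[
|\mu-\xi_i|^2=G+R_i^2,\qquad i=0,1 .
\]
Thus $K=R_i^2$ under $q_i$, and (c) and (C1) hold.

Let $\mu^*$ be the value of $\mu$ where $R_i=0$. We claim that $|\mu-\mu^*|\le CK^\beta$. For $\beta=1/2$, we have $\mu^*=\xi_i$ and $|\mu-\mu^*|=R_i$. In this case $q_i$ lies in the model, and $\E f^2=K^2+2K\le3K$ gives (d).

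Let $\beta<1/2$, and note that $|\mu_1^*|=\omega^{2\beta}/2$. If $R_i\ge\omega/2$, then $|\mu_1-\mu_1^*|\le9R_i^{2\beta}$ by (\ref{e:couple}). Otherwise we are on a cube of $\nu_i$, and $|\mu_1-\mu_1^*|=R_i\omega^{2\beta-1}\le R_i^{2\beta}$. Since $\mu_2^2=G+R_i^2-(\mu_1\pm\eta/2)^2\ge1$, we also have $|\mu_2-\mu_2^*|\le C(R_i^2+|\mu_1-\mu_1^*|)$. This proves the claim.

Now $K_n-K=-2(\overline X-\xi_i)\cdot(\mu-\mu^*)$, where $\overline X$ is the sample mean. After enlarging $B_0$, (C2) holds with $\Xi_n=C\sqrt n\,|\overline X-\xi_i|$.

\smallskip\noindent{\it Step 5: testing.}
We finish with Le Cam's two-point argument. The Kullback--Leibler divergence between the two laws of $X^n$ is $n\eta^2=1$. By Pinsker's inequality, the two error probabilities of any test sum to at least $1-2^{-1/2}>2/7$. Apply this to the test that chooses the $\lambda_i$ nearer to $\widetilde\lambda$. For some $i$, we obtain $\PP_{q_i}(|\widetilde\lambda-\lambda_i|\ge\gamma/4)\ge1/7$.
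\end{proof}

Corollary~\ref{c:rate} and Proposition~\ref{p:lower} together determine the minimax risk.

\begin{cor}
For all $m\ge1$, $\delta>0$, $\beta\in[0,1/2]$ and $B\ge B_0$,
\[
\inf_{\widetilde\lambda}\ \sup_{\cC(m,\delta,\beta,B)}\E\min\{1,|\widetilde\lambda-\lambda|\}\asymp n^{-\delta/(2\delta+2-2\beta)}(\log n)^{m-1},
\]
where the infimum is over all estimators based on $(X^n,p,\varphi)$.
\end{cor}

\subsection{Necessary number of cumulants}

For $m\ge2$, our estimator uses $\kappa_2,\dots,\kappa_{m+1}$. Without the last of these, only a logarithmic rate is possible over $\cC$.

\begin{prop}\label{p:few}
Let $m\ge2$, and let $B$ be large enough. There is $c>0$ such that, whenever $nt\ge C$, two triples in $\cC$ have the same non-random cumulants $\kappa_2,\dots,\kappa_m$, while their thresholds differ by at least $c\{\log(nt)\}^{-m}$.
\end{prop}

\begin{proof}
Let $\lambda\in[1,2]$ be rational, and let $U$ be a polynomial of degree $r$ whose coefficients are within $1/2$ of those of $U_0(x)=(1+x)^r$. As in Step~3 above, there are $\Omega$, $\varphi$ and an analytic $K$ whose prior density is proportional to $y^{\lambda-1}U(\log\frac1y)$ on $(0,1]$. Let $q$ be uniform on $[0,1]$. Let $p(x|\theta)$ equal $e^{-K(\theta)}$ on $[0,1]$ and $1-e^{-K(\theta)}$ on $(1,2]$.

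Then $K_n=K$, and (C1) holds with zero remainder and a common $B$. Up to a constant factor, which does not affect the $v_j$,
\[
P(x)=\int_0^\infty e^{-u}u^{\lambda-1}U(x-\log u)du .
\]
The map $U\mapsto P$ is linear, triangular, invertible and continuous in $\lambda$. Let $P_0$ correspond to $(\lambda,U)=(1,U_0)$. It follows that every pair $(\lambda,P)$ with rational $\lambda\ge1$ in a fixed neighborhood of $(1,P_0)$ arises from such a triple.

Let $a^*$ be the vector associated with $P_0$. A vector $a$ is associated with the polynomial $P_0(\ell)\{1+\sum_ia_i(x/\ell-1)^i\}$. Since $P_0(\ell)=O(\ell^r)$, this polynomial lies in the neighborhood whenever $|a-a^*|\le c_1\ell^{-r}$, for a small constant $c_1$. Fix a rational $\lambda_1$ with $c\le\ell^m(\lambda_1-1)\le2c$.

For $0\le j<r$, let $\Psi_j(a)$ be $\ell^{j+1}$ times the difference between the values of $v_j$ at $(\lambda_1,a)$ and at $(1,a^*)$. The map $\Psi$ is continuous, and (\ref{e:vH}) with $\epsilon=s^{-\delta}$ gives
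\[
\Psi(a)=J_0(a-a^*)+(\ell(\lambda_1-1),0,\dots,0)+O(\ell^{-r-1}).
\]
Here $J_0$ is the Jacobian of $-(b_1,\dots,b_r)$ at $a^0$, which is triangular with diagonal entries $-k!$. For small $c$, the map $a\mapsto a-J_0^{-1}\Psi(a)$ sends the ball $|a-a^*|\le c_1\ell^{-r}$ into itself. By Brouwer's theorem, $\Psi$ has a zero. At this zero the two triples share $v_0,\dots,v_{r-1}$, and hence $\kappa_2,\dots,\kappa_m$.
\end{proof}

In particular, when $m\ge2$ and $nt\to\infty$, no function of the posterior variance alone attains a polynomial rate over $\cC$.

\section{Widely applicable sBIC}
\label{s:sbic}

Consider finitely many models $M_i$ with prior probabilities $p_i>0$, and write $j\preceq i$ if $M_j\subseteq M_i$. Let $\lambda(i,j)$ and $m(i,j)$ be the threshold and multiplicity of $M_i$ at a generic distribution in $M_j$. With $\widehat\theta_i$ the maximum likelihood estimator, put
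\[
L_{ij}:=p(X^n|\widehat\theta_i,M_i)\,n^{-\lambda(i,j)}(\log n)^{m(i,j)-1}.
\]
\citet{DP17} define $\mathrm{sBIC}(M_i):=\log S_i$, where $(S_i)$ is the unique positive solution of
\begin{equation}\label{e:sbic}
\sum_{j\preceq i}p_jS_j(S_i-L_{ij})=0\qquad\text{for all } i .
\end{equation}

\citet{I19} proposed to estimate $\lambda(i,j)$ from samples of size $n_s$ simulated from $M_j$, and to omit the factor involving $m(i,j)$. We follow this simulation scheme, but insert $\lC$ and $\mh$, computed at $t=n_s^{-3/4}$. Denote the results by $\widehat L_{ij}$ and $\mathrm{WsBIC}_\kappa$.

\begin{prop}
Suppose that each simulated triple satisfies (a)--(c) and has threshold $\lambda(i,j)$ and multiplicity $m(i,j)$. Suppose also that $L_{ij}\ge L_{ii}$ for $j\preceq i$ and large $n$. There is a constant $k$ such that, if $n_s\ge(\log n)^k$, then
\[
\mathrm{WsBIC}_\kappa(M_i)=\mathrm{sBIC}(M_i)+o_p(1)\qquad\text{for all } i .
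\]
\end{prop}

\begin{proof}
By Corollary~\ref{c:univ}, $\log\widehat L_{ij}-\log L_{ij}=O_p(n_s^{-c}\log n)$, which is $o_p(1)$ for $k>1/c$. It suffices to show that $\log S_i$ is a Lipschitz function of the variables $\log L_{ij}$ on the convex region where all $L_{ij}\ge L_{ii}/2$.

We use induction along $\preceq$. For minimal $i$, $S_i=L_{ii}$. Otherwise (\ref{e:sbic}) reads $S_i+A_1=L_{ii}+A_2/S_i$, where $A_1=\sum_{j\prec i}p_jS_j/p_i$ and $A_2=\sum_{j\prec i}p_jS_jL_{ij}/p_i$. By induction, $\log A_1$ and $\log A_2$ are Lipschitz. Differentiating the equation gives
\[
(S_i+A_2/S_i)\,d\log S_i=L_{ii}\,d\log L_{ii}+(A_2/S_i)\,d\log A_2-A_1\,d\log A_1 .
\]
Since $S_i$ is a weighted mean of the $L_{ij}$, we have $L_{ii}\le2S_i$, and hence $A_1\le S_i+A_2/S_i$. So each coefficient on the right is at most twice the one on the left.
\end{proof}

The condition $L_{ij}\ge L_{ii}$ says that the penalty for $M_i$ does not increase when the truth lies in a submodel. Under this condition, $\mathrm{WsBIC}_\kappa$ approximates the log marginal likelihood up to $O_p(1)$ whenever sBIC does. The choice $n_s=n$ always suffices. By comparison, the rate $(\log n_s)^{-1/2}$ makes the error in $\lambda\log n$ vanish only if $\log n_s$ grows faster than $(\log n)^2$.

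\section{An example}
\label{s:ex}

Let $p(\cdot|\theta)=N(\theta_1\theta_2,1/2)$ with the uniform prior on $[0,1]^2$, and let $q=N(0,1/2)$. Then $K=\theta_1^2\theta_2^2$ and $V(y)=y^{1/2}(1+\frac12\log\frac1y)$. So $\lambda=1/2$ and $m=2$, and (C1) holds for every $\delta$. By Corollary~\ref{c:rate}, every rate $n^{-c}$ with $c<1/2$ is attained at a suitable temperature.

Here $P(x)$ is proportional to $x+x_0$, where $x_0=-\Gamma'(1/2)/\Gamma(1/2)\approx1.9635$. With $z=1/(\ell+x_0)$, equation (\ref{e:vP}) reads
\[
v_0=\tfrac12-z-z^2+\Delta_0,\qquad v_1=z^2+2z^3+\Delta_1 .
\]
When $\mh=2$, our method solves $\widehat z^{\,2}+2\widehat z^{\,3}=2\kappa_2+\kappa_3$ and returns $\lC=\kappa_2+\widehat z+\widehat z^{\,2}$.

Table~\ref{t:ex} evaluates these formulas with $K$ in place of $K_n$, in which case the $\Delta_j$ are exponentially small in $s$. It therefore shows only the systematic errors and is not a simulation. To bring the systematic error of the variance formula down to $0.01$, one would need $nt\approx10^{43}$.

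\begin{table}[ht]
\centering
\caption{Noise-free values for $K=\theta_1^2\theta_2^2$, where $(\lambda,m)=(1/2,2)$}
\label{t:ex}
\medskip
\begin{tabular}{ccccc}\hline
$nt$ & $v_0$ & $\ell^2v_1$ & $\mh$ & $\lC$\\ \hline
$10^2$ & 0.325 & 0.641 & 2 & 0.500\\
$10^4$ & 0.402 & 0.801 & 2 & 0.500\\
$10^6$ & 0.433 & 0.864 & 2 & 0.500\\ \hline
\end{tabular}
\end{table}

\section{Discussion}
\label{s:dis}

Logarithmic convergence is not inherent in the estimation of real log canonical thresholds. At an inverse temperature that decays like a power of $n$, the second and third cumulants reveal $m$. The cumulants up to order $m+1$ then give $\lambda$ at the minimax rate.

Optimality here is uniform over $\cC$. The least favorable model depends on $n$, and its parameter space is a union of cubes. Some uniformity is needed for a lower bound to exist. For one fixed triple $\lambda$ is rational, so the fraction of smallest denominator within $1/\log n$ of $\lC$ equals $\lambda$ with probability tending to one. Proposition~\ref{p:lower} shows that such rounding cannot improve the uniform rate.

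Several questions remain. The adaptive estimator loses the factor $T_n$, which may diverge arbitrarily slowly. We have not determined sharp constants. We have also assumed exact posterior cumulants or independent draws. Monte Carlo errors are multiplied by $\ell^{m-1}$, and the practical behavior of the estimator with slowly mixing Markov chains has yet to be studied.

\begin{appendices}
\section{Assumptions}

The following conditions are those of \citet{W09,W13}, with the usual non-degeneracy requirements made explicit. In (c) we need only $L^2(q)$ in place of $L^6(q)$. Analytic and smooth functions are understood to be defined on a neighborhood of $\Omega$.

\smallskip\noindent{\it Assumption (a).} The set $\Omega$ is compact, is the closure of its interior, and is cut out by finitely many analytic inequalities.

\smallskip\noindent{\it Assumption (b).} We have $\varphi=\varphi_1\varphi_2$, where $\varphi_1\ge0$ is analytic and vanishes on no open set, and $\varphi_2>0$ is smooth.

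\smallskip\noindent{\it Assumption (c).} The map $\theta\mapsto f(\cdot,\theta)\in L^2(q)$ is analytic, and $K$ vanishes on no open set.

\smallskip\noindent{\it Assumption (d).} For some constant $C$, $\E f(X,\theta)^2\le CK(\theta)$ on $\Omega$. By compactness, it is enough to require this where $K$ is small.

\section{Proof of Proposition \ref{p:class}}

Constants here may depend on the triple. We use resolution of singularities \citep{H64} in the following form \citep[Chapters 2 and 6]{W09}. There are finitely many analytic charts $\pi:[0,1]^d\to\Omega$. Each carries a measure $u^h\phi(u)du$, where $h$ is a multi-index and $\phi\ge0$ is smooth with $\phi(0)>0$. The prior is the sum of the images of these measures. In each chart, either $K\circ\pi>0$, or $K\circ\pi=cu^{2k}$ with $c>0$ and a multi-index $k\ne0$. The exponents can be made even by substituting $u_i^2$ for $u_i$.

\smallskip\noindent{\it Condition (C1).}
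Let $\lambda$ be the minimum of $(h_i+1)/(2k_i)$ over charts of the second kind and indices with $k_i>0$. Let $A$ be a function with values in $\R$ or $L^2(q)$ that agrees almost everywhere with a smooth function in each chart. We claim that, for some $\delta>0$ and some polynomial $Q_A$,
\begin{equation}\label{e:VA}
\int_{K\le y}A\varphi\,d\theta=y^\lambda Q_A(\log\tfrac1y)+O(y^{\lambda+\delta}),\qquad y>0 .
\end{equation}
A chart of the first kind contributes $O(y^{\lambda+\delta})$. In a chart of the second kind, let $I=\{i:h_i+1=2k_i\lambda\}$, and let $T_i$ be the operator that sets $u_i=0$. Write
\[
\phi\cdot(A\circ\pi)=\sum_{E\subset I}\phi_E,\qquad \phi_E:=\prod_{i\in E}T_i\prod_{i\in I\setminus E}(1-T_i)\,\{\phi\cdot(A\circ\pi)\}.
\]
The function $\phi_E$ does not depend on $(u_i)_{i\in E}$, and $\|\phi_E\|\le C\prod_{i\in I\setminus E}u_i$.

Let $Y=c\prod_{i\notin E}u_i^{2k_i}$. Integrating $1_{\{K\le y\}}\prod_{i\in E}u_i^{h_i}$ over $(u_i)_{i\in E}$ gives a function $\Gamma_E(w)$ of $w=y/Y$. Under the normalized measure, the variables $-\log u_i^{2k_i}$, $i\in E$, are independent exponentials of rate $\lambda$. So for $w<1$, $\Gamma_E(w)=w^\lambda Q_E(\log\frac1w)$ for a polynomial $Q_E$, with $Q_\emptyset=0$. For $w\ge1$, $\Gamma_E$ is constant. Hence
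\[
|\Gamma_E(w)-w^\lambda Q_E(\log\tfrac1w)|\le Cw^{\lambda+\delta}\qquad\text{for all } w>0 .
\]
For small $\delta$, the function $Y^{-\lambda-\delta}\|\phi_E\|\prod_{i\notin E}u_i^{h_i}$ is integrable. Integrating over the remaining variables proves (\ref{e:VA}).

Take $A=1$. Since $\phi(0)>0$ in a chart that attains $\lambda$, we have $V(y)\ge y^\lambda/C$ for small $y$. So $Q_A$ is non-zero and has a positive leading coefficient. This is (C1) with $m=1+\deg Q_A$.

\smallskip\noindent{\it Condition (C2).}
Put $A=f/K^\beta$, with $\beta=0$ in general and $\beta=1/2$ under (d). In each chart, $A$ is a smooth $L^2(q)$-valued function. This is clear unless $\beta=1/2$ and the chart is of the second kind. In that case (d) gives $\|f\circ\pi\|\le Cu^k$, and Taylor's formula in each variable shows that $f\circ\pi$ is $u^k$ times a smooth function.

Now $\sqrt n(K_n-K)=K^\beta\Gn A$. Every derivative satisfies $\E|\partial^\alpha_u\Gn A|^2\le\|\partial_u^\alpha A\|_{L^2(q)}^2$. By the Sobolev inequality on $[0,1]^d$, the variable $\Xi_n:=\operatorname{ess\,sup}_\theta|\Gn A|$ has a second moment bounded in $n$. \qed
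\end{appendices}

\end{document}
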